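# The Cost of Learning a Changing Mini-batch Sampler in Smooth Non-convex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-chosen mini-batch sampler accelerates SGD, but the sampler has to be found, and it changes as the iterate moves. We determine the cost of finding it, up to logarithmic factors. Consider an $L$-smooth average of $n$ functions with initial gap $\Delta$, accessed through component values and gradients, and let $T=L\Delta/\epsilon^2\ge1$. Suppose that on every ball of radius $\ell\epsilon/L$, some unknown sampler with batch size $b$ estimates the gradient to within a small constant times $\epsilon$ in root mean square. We find an $\epsilon$-stationary point with
$$\tilde O\big(\min\{nT,\ b\,(T+n+nT/\ell)\}\big)$$
queries, including all reconstructions of the sampler. The components need not be smooth or clustered. A bound on their gradient deviations enters only logarithmically. For general samplers, which may be biased, our algorithm uses computation exponential in $b$. For negatively correlated samplers, which include importance, stratified and determinantal sampling, it runs in polynomial time and needs neither $b$ nor $\ell$. We prove a matching lower bound for all randomized algorithms, in high dimension, for $b\ge2$, large $T$ and gradient deviations of order $n\epsilon$. It holds even when the unknown samplers are stratified with zero variance.

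## 1 Introduction

The speed of mini-batch Stochastic Gradient Descent (SGD) depends on how well a small batch represents the training set. Many methods therefore replace uniform sampling by a distribution adapted to the component gradients. The queries spent on finding this distribution must be set against the queries it saves.

*Importance sampling* changes the probability of each training instance [Zhao and Zhang, 2015]. Salehi *et al.* [2017] and Borsos *et al.* [2018] learn these probabilities online and compete with the best distribution for independent draws. Borsos *et al.* [2019] learn a mixture of batch samplers from a supplied list.

*Stratified sampling* introduces dependence between the draws. Zhao and Zhang [2014] form strata from feature vectors. Determinantal samplers [Zhang *et al.*, 2017; Bardenet *et al.*, 2021; Tran *et al.*, 2026] are also built from features, and their improved variance rates require regularity in those features. Gradient coresets [Mirzasoleiman *et al.*, 2020] use a deterministic weighted batch. Tyurin *et al.* [2022] analyze variance reduction with a supplied sampler, including supplied strata.

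Liu *et al.* [2020] observe that good strata depend on the iterate. Their algorithm SGD-RS clusters the component gradients themselves and reconstructs the strata when a test detects that they are out of date. Reconstruction is rare in their experiments. Their convergence theory assumes separated clusters and counts iterations, without bounding the number of reconstructions. The closest result we know on the total cost of discovering such structure is due to Dorn [2026]. There, supplied gradient predictions are exact except on $k$ unknown components, and a discovery cost of order $nk$ appears in a tight bound.

In this paper, we determine when reconstruction pays off, for strata and for general samplers. We assume that a good sampler of size $b$ exists locally and remains good over a distance $\ell\epsilon/L$, which is about $\ell$ steps. We call $\ell$ its *lifetime*. Let
$$\mathcal Q=\min\{nT,\ b\,(T+n+nT/\ell)\}.\tag{1}$$
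Under Assumptions 1 and 2 below, our contributions are as follows.

- We show that $\tilde O(\mathcal Q)$ value and gradient queries suffice, with unrestricted computation (Theorem 7a). SGD that is given the samplers for free uses $O(bT)$ queries. Learning them thus costs only logarithmic factors once $T$ and $\ell$ are at least $n$.

- We attain the same bound in polynomial time, without knowing $b$ or $\ell$, when the samplers are negatively correlated (Theorem 7b). A single convex potential learns importance weights and control variates together. It shows that $\tilde O(b)$ reconstructions per lifetime suffice, with no features, clustering step or separation condition.

- We show that $\Omega(\mathcal Q)$ queries are necessary in high dimension, for $b\ge2$, large $T$ and gradient deviations of order $n\epsilon$ (Theorem 10). In particular, $\Omega(nT)$ queries can be necessary even if the component gradients take at most two values at every point. Clusterability at each iterate does not by itself give a speed-up.

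SPIDER [Fang *et al.*, 2018] attains $O(n+\sqrt n\,T)$ under mean-squared $L$-smoothness of the components. We do not make that assumption, so the two results are incomparable in general. Ours gives the smaller bound when $T,\ell\ge n$ and $b$ is sufficiently far below $\sqrt n$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_0$ for the number of nonzero entries. The $i$-th row of $G$ is $G_i$, and $D_p=\mathrm{diag}(p)$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $T$, $\Gamma/\epsilon$ and $1/\delta$, where $\Gamma$ is defined below and $\delta$ is the failure probability.

## 2 Preliminaries

Let $f=\frac1n\sum_{i=1}^nf_i$ with differentiable $f_i:\mathbb R^d\to\mathbb R$ and $n\ge2$. A query $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$. A *full pass* queries all components at one point. The goal is a point with $\|\nabla f(w)\|\le\epsilon$.

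**Assumption 1.** *The gradient $\nabla f$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\|\nabla f_i(w)-\nabla f(w)\|\le\Gamma$ for all $i$ and $w$. Also $T=L\Delta/\epsilon^2\ge1$.*

### 2.1 Mini-batch Samplers

**Definition 1.** *A sampler is a random vector $\alpha\in\mathbb R^n$ with $\mathbb E\|\alpha\|_1\le n$. Its size is $\mathbb E\|\alpha\|_0$. It is accurate at $w$ if*
$$\mathbb E\Big\|\frac1n\sum_i\alpha_i\nabla f_i(w)-\nabla f(w)\Big\|^2\le\Big(\frac{\epsilon}{1080}\Big)^2.$$
*It is negatively correlated if $\alpha_i\ge0$, $\mathbb E\alpha_i=1$ and $\mathbb E\alpha_i^2<\infty$ for all $i$, and $\mathbb E\alpha_i\alpha_j\le1$ for all $i\ne j$.*

Uniform sampling, with or without replacement, and independent importance sampling are negatively correlated. So is stratified sampling with any allocation and any of these schemes inside the strata. So is a determinantal process with a symmetric kernel, weighted by inverse inclusion probabilities. A coreset with nonnegative weights summing to $n$ is a sampler, usually a biased one.

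For nonnegative unbiased samplers the constant 1080 is immaterial. If such a sampler has size $b_0$ and variance at most $V$, averaging independent copies gives an accurate sampler of size $O(b_0(1+V/\epsilon^2))$. Averaging preserves negative correlation.

**Assumption 2** (size $b$, lifetime $\ell$). *For every closed ball of radius $\ell\epsilon/L$, some sampler of size at most $b$ is accurate at every point of the ball. Here $b\in\{1,\dots,n\}$ and $\ell\in(0,\infty]$.*

The algorithm is not given these samplers, and samplers for different balls may be unrelated.

### 2.2 Gradient Matrices and Learners

Put $\tau=\epsilon/540$. Let $G(w)$ be the $n\times d$ matrix with rows $\nabla f_i(w)^\top/(n\tau)$, so that $\mathbf 1^\top G(w)=\nabla f(w)^\top/\tau$. With $Z=\lceil(\Gamma+\sqrt{2L\Delta})/\tau\rceil$, define
$$\mathcal G(\alpha)=\Big\{G:\ \mathbb E\|(\alpha-\mathbf 1)^\top G\|^2\le\tfrac14,\ \ \max_i\|G_i\|\le Z/n\Big\}.$$
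Smoothness gives $\|\nabla f(w)\|^2\le2L(f(w)-\inf f)$. Therefore
$$\alpha\text{ is accurate at }w\ \text{ and }\ f(w)\le f(0)\quad\Longrightarrow\quad G(w)\in\mathcal G(\alpha).\tag{2}$$

**Definition 2.** *A learner has a state and two operations.* Reconstruct$(G)$ *reads all of $G$ and updates the state.* Estimate$(G)$ *is randomized, reads some rows of $G$ and leaves the state unchanged. Each state covers a set of matrices. For every covered $G$,* Estimate$(G)$ *must be within distance $45$ of $\mathbf 1^\top G$ with probability at least $3/4$.*

*It is an $(R,s)$-learner for a family $\mathcal G$ if the following holds. Start from the initial state, and reconstruct only on matrices in $\mathcal G$ that are uncovered at the time. Then at most $R$ reconstructions occur, and* Estimate *always reads at most $s$ rows.*

## 3 Method

We describe the two parts of our method: constructing a sampler from stored gradients, and deciding where to reconstruct it.

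### 3.1 Constructing the Sampler

Up to constant factors, whatever negative correlation achieves can also be achieved by importance weights and a small space of control variates.

**Proposition 1.** *Let $\alpha$ be a negatively correlated sampler of size at most $b$. There are $p^\circ\in(0,1]^n$ with $\sum_ip_i^\circ\le b$ and a subspace $U\subseteq\mathbb R^n$ of dimension at most $4b$ with the following property. For every $G$, some matrix $H$ with columns in $U$ satisfies*
$$\sum_i\frac{\|G_i-H_i\|^2}{p_i^\circ}\le2\,\mathbb E\|(\alpha-\mathbf 1)^\top G\|^2.$$

*Proof.* Let $p_i^\circ=1/\mathbb E\alpha_i^2$ and $D=D_{p^\circ}$. Cauchy–Schwarz gives $p_i^\circ\le\mathbb P(\alpha_i\ne0)$, so $\sum_ip_i^\circ\le b$.

The covariance of $\alpha$ is $\Sigma=D^{-1}-N$, where $N_{ii}=1$ and $N_{ij}=1-\mathbb E\alpha_i\alpha_j\in[0,1]$ for $i\neq j$. Set $\tilde N=D^{1/2}ND^{1/2}$. Since $N_{ij}^2\le N_{ij}$,
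$$\|\tilde N\|_F^2\le(p^\circ)^\top Np^\circ=\sum_ip_i^\circ-(p^\circ)^\top\Sigma p^\circ\le b.$$
Thus at most $4b$ eigenvalues of $\tilde N$ exceed $1/2$. Let $\Pi$ project onto their eigenvectors. As $I-\tilde N=D^{1/2}\Sigma D^{1/2}\succeq0$, we have $I-\tilde N\succeq\frac12(I-\Pi)$. Hence
$$\mathbb E\|(\alpha-\mathbf 1)^\top G\|^2=\mathrm{tr}(G^\top\Sigma G)\ge\tfrac12\|(I-\Pi)D^{-1/2}G\|_F^2.$$
Take $U=D^{1/2}\,\mathrm{range}(\Pi)$ and $H=D^{1/2}\Pi D^{-1/2}G$. ∎

Both $p^\circ$ and $U$ are unknown, and the best choice of each depends on the other. We handle them with one potential. The state is $S=\sum GG^\top$, summed over past reconstructions. Write $S=AA^\top$, where $A$ is $n\times n$ with rows $a_i^\top$. For a positive vector $p$, define
$$M_p=I+A^\top D_p^{-1}A,\qquad \rho_i(p)=a_i^\top M_p^{-1}a_i,$$
$$\Psi(p,S)=\sum_ip_i+\log\frac{\det(D_p+S)}{\det D_p},\qquad\Phi(S)=\min_{p\ge\mathbf 1/n}\Psi(p,S).\tag{3}$$

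The determinant ratio equals $\det M_p$. It also equals $\sum_{J\subseteq[n]}\det(S_{JJ})\prod_{i\in J}p_i^{-1}$. Its logarithm is therefore nonnegative and convex in $y=\log p$, with partial derivatives $-\rho_i(p)/p_i$ in $y$. It follows that (3) has a unique minimizer $p(S)$, characterized by
$$p_i=\max\{1/n,\sqrt{\rho_i(p)}\}.\tag{4}$$
Since $\rho_i(p)\le p_i$, its entries lie in $[1/n,1]$.

These weights are a regularized form of $\ell_1$ Lewis weights, and the iteration of Cohen and Peng [2015] computes them. If $p$ and $p'$ agree entrywise within a factor $c$, then so do $\rho(p)$ and $\rho(p')$. The map in (4) therefore halves the distance $\|\log p-\log p'\|_\infty$. Starting from $\mathbf 1/n$, it is within a factor $\sqrt2$ of $p(S)$ after $\lceil\log_2(2\log_2n)\rceil$ iterations. Multiplying by $2\sqrt2$ gives a vector $q$ with
$$2p(S)\le q\le4p(S),\qquad\rho_i(q)\le q_i^2.\tag{5}$$
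The last inequality follows from $M_q\succeq M_{p(S)}/4$ and (4).

---
**Algorithm 1** Sampler Learning

**State:** $S$, initially $0$, together with $A$ and a vector $q$ satisfying (5).

**Reconstruct$(G)$:** Set $S\leftarrow S+GG^\top$. Recompute $A$ and $q$.

**Estimate$(G)$:**
1. Let $s_0=\lceil8\|q\|_1\log(20n)\rceil$. Draw $s_0$ independent indices with probabilities $q_i/\|q\|_1$.
2. Let $W$ be diagonal, with $W_{ii}$ equal to $\|q\|_1/(s_0q_i)$ times the number of draws of $i$. Draw an independent copy $W'$.
3. Set $\hat M=I+A^\top W'D_q^{-1}A$ and $\hat X=\hat M^{-1}A^\top W'D_q^{-1}G$.
4. Return $\mathbf 1^\top A\hat X+\mathbf 1^\top W(G-A\hat X)$.
---

The estimate reads at most $2s_0$ rows. It is a two-sample ridge version of the regression estimator from survey sampling [Särndal *et al.*, 1992]. We say that $S$ *covers* $G$ if
$$\Phi(S+GG^\top)\le\Phi(S)+1.\tag{6}$$
This condition is used only in the analysis.

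### 3.2 Reconstructing Condition

A test confined to the current mini-batch is likely to miss a change in a single component. We instead check the decrease of $f$ after each block of steps. If the decrease is too small, bisection finds a step that is responsible, and we reconstruct there.

Carmon *et al.* [2017] likewise use lack of progress as a certificate, in their case of non-convexity. Reading a column in full only when earlier columns fail to explain it is an idea from adaptive matrix completion [Krishnamurthy and Singh, 2013].

We amplify Estimate by the majority device of Nemirovski and Yudin [1983]. The $\nu$-th call to Gradient$(w)$ makes $k_\nu=\lceil8\log(2\nu^2/\delta)\rceil$ independent calls to Estimate$(G(w))$. It selects an answer within distance 90 of more than half of the answers, or an arbitrary answer if there is none. It returns $\tau$ times this answer, as a column vector.

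---
**Algorithm 2** SGD with Verified Reconstruction

**Input:** a learner and integers $1\le m\le h$.

Set $\eta=\epsilon/(2L)$, $\gamma=\epsilon^2/(8L)$, $w=0$ and $\mathrm{age}=0$. Repeat the following *epoch*.

1. If $\mathrm{age}\ge h$, reset the learner and set $\mathrm{age}=0$.
2. Set $x_0=w$. For $t=0,\dots,m-1$, let $v_t=\text{Gradient}(x_t)$ and $x_{t+1}=x_t-\eta v_t/\|v_t\|$. Take no step if $v_t=0$.
3. Call an index $t$ *certified* if $f(x_t)\le f(x_0)-\gamma t$. If $m$ is certified, set $t=m$ and go to step 6.
4. Otherwise, find by bisection a certified $t$ such that $t+1$ is not certified.
5. Make a full pass at $x_t$. If $\|\nabla f(x_t)\|\le\epsilon$, **return** $x_t$. Otherwise call Reconstruct$(G(x_t))$.
6. Set $w=x_t$ and $\mathrm{age}\leftarrow\mathrm{age}+t$.
---

The bisection keeps a certified left endpoint and an uncertified right endpoint, so it needs no monotonicity. An epoch uses $O(\log(2m))$ full passes.

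## 4 Theoretical Analysis

We first show that Algorithm 1 is a learner, then bound the number of reconstructions, and finally count all queries.

### 4.1 Covered Gradients Are Estimated Accurately

A covered matrix has three parts. The first is explained by the stored gradients, the second has small variance, and the third has small total mass.

**Lemma 2.** *If $S$ covers $G$ and $p=p(S)$, then $G=AX+B+E$ with*
$$\|X\|_F^2\le2,\qquad\sum_i\frac{\|B_i\|^2}{p_i}\le8,\qquad\sum_i\|E_i\|\le\sqrt5.$$

*Proof.* Let $p'=p(S+GG^\top)$, $y=\log p$ and $y'=\log p'$. Optimality of $p$ gives
$$\sum_i\big(p_i-\rho_i(p)/p_i\big)(y_i'-y_i)\ge0.$$
Combine this with the tangent inequality for the convex log-determinant term. With $g(x)=x-1-\log x\ge0$, we obtain
$$\Psi(p',S)-\Phi(S)\ge\sum_i\big(p_i'-p_i-p_i(y'_i-y_i)\big)=\sum_ip_i\,g(p_i'/p_i).$$
Put $K=D_{p'}+S$. The determinant lemma gives $\Phi(S+GG^\top)=\Psi(p',S)+\log\det(I+G^\top K^{-1}G)$. By (6),
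$$\sum_ip_i\,g(p_i'/p_i)+\log\det(I+G^\top K^{-1}G)\le1.\tag{7}$$
Both terms are nonnegative. Since $\det(I+P)\ge1+\mathrm{tr}\,P$ for $P\succeq0$, we get $\mathrm{tr}(G^\top K^{-1}G)\le e-1<2$.

Set $X=A^\top K^{-1}G$ and $Y=D_{p'}K^{-1}G$. Then $G=AX+Y$ and
$$\|X\|_F^2+\sum_i\|Y_i\|^2/p_i'=\mathrm{tr}(G^\top K^{-1}G)\le2.$$
Let $J=\{i:p_i'>4p_i\}$. For $x\ge4$ we have $g(x)\ge2x/5$, so (7) gives $\sum_{i\in J}p_i'\le5/2$. Let $E$ agree with $Y$ on the rows in $J$ and vanish elsewhere, and let $B=Y-E$. The bound on $B$ follows from $p'_i\le4p_i$ outside $J$. Cauchy–Schwarz gives $\sum_i\|E_i\|\le\sqrt{2\cdot5/2}$. ∎

We use the matrix Chernoff inequality [Tropp, 2012] in the following form. Suppose independent positive semidefinite $n\times n$ matrices have norm at most $r$, and their sum has mean $I$. Then the sum has an eigenvalue below $1/2$ with probability at most $ne^{-1/(8r)}$.

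**Lemma 3.** *If $S$ covers $G$, the estimate of Algorithm 1 is within distance $45$ of $\mathbf 1^\top G$ with probability at least $3/4$.*

*Proof.* Write $D=D_q$ and $M=M_q$. We have $\mathbb EW=I$. By independence of the draws, any fixed elements $\xi_i$ of a Euclidean space satisfy
$$\mathbb E\Big\|\sum_i(W_{ii}-1)\xi_i\Big\|^2\le\frac{\|q\|_1}{s_0}\sum_i\frac{\|\xi_i\|^2}{q_i}\le\frac1{16}\sum_i\frac{\|\xi_i\|^2}{q_i}.\tag{8}$$
The same holds for $W'$.

By (5), the vectors $\zeta_i=M^{-1/2}a_i/q_i$ have norm at most one. Each draw thus contributes a matrix of norm at most $\|q\|_1/s_0$ to $M^{-1/2}\hat MM^{-1/2}$, whose mean is $I$. Its deterministic part $M^{-1}$ can be split into pieces with the same bound. So the event $\mathcal E=\{\hat M\succeq M/2\}$ has probability at least $19/20$.

Take the decomposition of Lemma 2. By (5), $\|D^{-1/2}B\|_F\le2$. Substituting into the definition of $\hat X$ gives
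$$\hat X-X=\hat M^{-1}M^{1/2}V,\qquad V=-M^{-1/2}X+\sum_iW'_{ii}\zeta_iB_i+\sum_iW_{ii}'\zeta_iE_i.$$
We bound the three terms of $V$ in Frobenius norm.

- The first is at most $\sqrt2$.
- The second has mean $(M^{-1/2}A^\top D^{-1/2})(D^{-1/2}B)$, which has norm at most 2. By (8), its expected distance from this mean is at most $1/2$.
- The third has expected norm at most $\sqrt5$.

Hence $\mathbb E\|V\|_F\le7$. On $\mathcal E$,
$$\|D^{-1/2}A(\hat X-X)\|_F\le\|M^{1/2}\hat M^{-1}M^{1/2}V\|_F\le2\|V\|_F.$$

The error of the estimate is
$$\mathrm{err}=\mathbf 1^\top(W-I)\big(A(X-\hat X)+B+E\big).$$
Condition on $W'$. Apply (8) to the first two summands and $\mathbb E|W_{ii}-1|\le2$ to the third. This gives
$$\mathbb E\big[\|\mathrm{err}\|\,1_{\mathcal E}\big]\le\tfrac14(14+2)+2\sqrt5<9.$$
By Markov's inequality, $\mathbb P(\|\mathrm{err}\|>45)\le1/5+1/20=1/4$. ∎

### 4.2 Few Reconstructions Suffice

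The next proof adapts the log-determinant argument of online regression [Azoury and Warmuth, 2001]. The new feature is that the regularizer is optimized inside the potential and also serves as the sampling distribution.

**Theorem 4.** *Let $\alpha$ be any negatively correlated sampler of size at most $b$, and let $\kappa=b+4b\log(1+16bZ^2)$. Algorithm 1 is a $(4\kappa,\,O(\kappa\log n))$-learner for $\mathcal G(\alpha)$.*

*Proof.* Consider the state $S$ after $R$ reconstructions on uncovered matrices in $\mathcal G(\alpha)$. Since $\Phi(0)=1$ and each reconstruction violates (6), we have $\Phi(S)\ge1+R$.

Take $p^\circ$ and $U$ from Proposition 1. Set $p^*=p^\circ+\mathbf 1/n$ and $Y=D_{p^*}^{-1/2}SD_{p^*}^{-1/2}$, and let $\Pi$ project onto $D_{p^*}^{-1/2}U$. The row bound in $\mathcal G(\alpha)$ gives $\mathrm{tr}\,Y\le RZ^2$. Proposition 1 and $p^*\ge p^\circ$ give $\mathrm{tr}((I-\Pi)Y)\le R/2$.

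The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. Applying this to $I+Y$, split along $\Pi$, yields
$$\log\det(I+Y)\le4b\log(1+RZ^2)+R/2.$$
Also $\log(1+RZ^2)\le\log(1+16bZ^2)+R/(16b)$. Therefore
$$1+R\le\Phi(S)\le\Psi(p^*,S)\le1+\kappa+3R/4.$$
It follows that $R\le4\kappa$ and $\|q\|_1\le4\Phi(S)\le4+16\kappa$, which bounds the number of rows read. Lemma 3 gives the required accuracy. ∎

For general samplers we apply weighted majority [Littlestone and Warmuth, 1994] to all small weighted batches.

**Theorem 5.** *Given $b$ and $Z$, there is a learner that is an $(O(b\log(nZ)),\,30b)$-learner for $\mathcal G(\alpha)$, for every sampler $\alpha$ of size at most $b$.*

*Proof.* Let $\mathcal A$ consist of the vectors in $(Z^{-1}\mathbb Z)^n$ with at most $30b$ nonzero entries, each of magnitude at most $30n$. Then $|\mathcal A|\le(n(60nZ+1))^{30b}$. Say that $\beta\in\mathcal A$ *errs* on $G$ if $\|(\beta-\mathbf 1)^\top G\|>45$.

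Every $\beta$ starts with weight one. Estimate draws $\beta$ in proportion to its weight and returns $\beta^\top G$. Reconstruct halves the weight of each $\beta$ that errs. A matrix is covered if the vectors that err on it carry at most a quarter of the weight. After $R$ reconstructions on uncovered matrices, the total weight is at most $|\mathcal A|(7/8)^R$.

Fix these $R$ matrices. Round the entries of $\alpha$ toward zero to multiples of $1/Z$, and replace the result by $0$ if it is not in $\mathcal A$. For each $G\in\mathcal G(\alpha)$, Markov's inequality shows that
$$\|\alpha\|_0\le30b,\qquad\|\alpha\|_1\le30n,\qquad\|(\alpha-\mathbf 1)^\top G\|\le3$$
hold together with probability at least $1-\frac1{30}-\frac1{30}-\frac1{36}>\frac9{10}$. In that case the rounded vector is in $\mathcal A$, and rounding adds an error of at most $Z^{-1}\sum_i\|G_i\|\le1$.

By averaging, some member of $\mathcal A$ errs on at most $R/10$ of the matrices. Thus $2^{-R/10}\le|\mathcal A|(7/8)^R$, which gives $R\le16\log|\mathcal A|$. ∎

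### 4.3 Total Query Complexity

**Lemma 6.** *With probability at least $1-\delta$, every reconstruction in Algorithm 2 is made on an uncovered matrix.*

*Proof.* Condition on the history before the $\nu$-th call to Gradient, and suppose its matrix is covered. By Hoeffding's inequality, more than half of the answers have error at most 45, except with probability $e^{-k_\nu/8}\le\delta/(2\nu^2)$. The selected answer is then within 90 of one of these, so the returned gradient has error at most $135\tau=\epsilon/4$. By a union bound, with probability at least $1-\delta$ this holds for all calls on covered matrices.

Suppose $\|\nabla f(x_t)\|>\epsilon$ and $\|v_t-\nabla f(x_t)\|\le\epsilon/4$. Then
$$\big\langle\nabla f(x_t),v_t/\|v_t\|\big\rangle\ge\|v_t\|-\epsilon/4\ge\epsilon/2,$$
and smoothness gives
$$f(x_{t+1})\le f(x_t)-\eta\epsilon/2+L\eta^2/2=f(x_t)-\gamma.$$
At a reconstruction, $\|\nabla f(x_t)\|>\epsilon$, the index $t$ is certified, and $t+1$ is not. Hence $f(x_{t+1})>f(x_t)-\gamma$, so $v_t$ had error above $\epsilon/4$. The state has not changed since $v_t$ was computed. On the event above, $G(x_t)$ is therefore uncovered. ∎

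**Theorem 7.** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1)$.*

*(a) There is an algorithm, given the parameters in these assumptions, that returns a point with $\|\nabla f(w)\|\le\epsilon$. With probability at least $1-\delta$ it makes $\tilde O(\mathcal Q)$ queries.*

*(b) If the samplers in Assumption 2 are negatively correlated, the same holds for an algorithm given only $L$, $\epsilon$ and $\delta$. It uses $\mathrm{poly}(n,d,T,\log(1/\delta))$ operations on real numbers.*

*Proof.* Gradient descent with step $1/L$ succeeds within $2T+1$ full passes. We run it alongside our method, alternating queries. This gives the term $nT$ and settles the case $\ell<1$.

For $\ell\ge1$, let $h$ and $m$ be the largest powers of two not exceeding $\min\{\ell,n\}$ and $\min\{\ell,n/b\}$, respectively. Run Algorithm 2 with the learner of Theorem 5 for (a), and with Algorithm 1 for (b). In both cases $R,s=\tilde O(b)$. Work on the event of Lemma 6.

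Call the time between consecutive resets a *phase*. All points of a phase lie within $(h+m)\eta\le\ell\epsilon/L$ of its first point. One sampler $\alpha$ is therefore accurate at all of them. Certified points satisfy $f\le f(0)$, so by (2) every matrix used for reconstruction in the phase lies in $\mathcal G(\alpha)$. Each phase thus has at most $R$ reconstructions.

The values of $t$ in step 6 sum to at most $\Delta/\gamma=8T$. There are consequently at most $1+8T/h$ phases, and at most $8T/m$ epochs in which $m$ is certified. Every other epoch reconstructs or returns. The number of epochs is at most
$$1+\frac{8T}m+R\Big(1+\frac{8T}h\Big)=\tilde O\Big(b\Big(1+\frac Tn+\frac T\ell\Big)\Big).\tag{9}$$
Each epoch calls Gradient $m\le n$ times, so $k_\nu=\tilde O(1)$ throughout. An epoch then costs $\tilde O(n+ms)=\tilde O(n)$ queries, because $m\le n/b$. Multiplying by (9) proves the query bound.

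For (b), Algorithm 1 uses neither $b$ nor $Z$. Run one copy of Algorithm 2 for every pair of powers of two $m\le h\le n$, giving the copies one query each in turn. Stop when any copy returns. Every returned point has been verified, and the cost grows by a factor $O(\log^2n)$. In every copy $\|q\|_1\le4n$, so each learner operation takes polynomial time. The parallel run of gradient descent limits the total number of queries to $O(nT\log^2n)$. ∎

**Remark.** Suppose that on each ball of radius $\ell\epsilon/L$ there are hidden labels $\xi_i\in[0,1]^r$ with $\|\nabla f_i(w)-\nabla f_j(w)\|\le H\|\xi_i-\xi_j\|$. This is a local version of the assumption of Zhao and Zhang [2014]. Divide the cube into $k$ equal subcubes and draw $\lceil kn_c/n\rceil$ indices from a subcube containing $n_c$ labels. This sampler has size at most $2k$ and variance at most $rH^2k^{-1-2/r}$. For fixed $r$, Theorem 7b therefore applies with $b=O(1+(H/\epsilon)^{2r/(r+2)})$. The algorithm never sees the labels, which may differ from ball to ball.

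## 5 A Matching Lower Bound

We use a chain of hidden directions, following Carmon *et al.* [2020]. As in Arjevani *et al.* [2023], the noise is confined to the next undiscovered link. Links with randomly chosen owners also appear in Zhou [2026] and Dorn [2026]. To control the lifetime, we separate short runs of hard links by long, easy links.

### 5.1 Construction

Fix integers $J,k\ge1$ and $N\le n$, and a power of two $\Lambda\ge k$. The chain has $J$ *stages*. Each stage consists of *public* links of scales $1,2,4,\dots,\Lambda$, followed by $k$ *private* links of scale 1. The last public link of a stage is its *gate*.

Number the links $1,\dots,K$ in order, and let $\lambda_t$ be the scale of link $t$. The parent set $\mathrm{par}(t)$ contains $t-1$ if $t>1$. For a private link it also contains the gate of its stage. Since $k\le\Lambda$, every link $s$ satisfies
$$\sum_{t:\,s\in\mathrm{par}(t)}\lambda_t\le2\lambda_s.\tag{10}$$

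Fix three smooth functions on $\mathbb R$:

- $\psi$ is nonincreasing, equals 1 on $(-\infty,1/8]$ and equals 0 on $[1/4,\infty)$.
- $\chi$ is nondecreasing, equals 0 on $(-\infty,3/8]$ and equals 1 on $[1/2,\infty)$.
- $\varphi$ takes values in $[0,4]$, with $0\le\varphi'\le1$, $\varphi'=1$ on $[-1,1]$ and $\varphi'=0$ outside $[-2,2]$.

Partition $[n]$ into nonempty groups $I_1,\dots,I_N$. Give each link a uniformly random standard basis vector $u_t\in\mathbb R^M$. Give each private link a uniformly random owner $o_t\in[N]$. All choices are independent.

For $x=(x_1,\dots,x_K)\in(\mathbb R^M)^K$, put $z_t=x_t/\lambda_t$ and $r_t=\|z_t-u_t\|$. Define
$$H_t=\lambda_t\,\varphi(\langle u_t,z_t\rangle)\prod_{s\in\mathrm{par}(t)}\psi(r_s),\qquad F=\sum_t\Big(\frac{\lambda_t}2\|z_t\|^2-H_t\Big).$$
For private $t$ let $P_t=H_t\prod_{s\ge t}\chi(r_s)$, and set
$$F_i=F+\sum_{t\text{ private}}\Big(1-\frac{n\,1\{i\in I_{o_t}\}}{|I_{o_t}|}\Big)P_t.$$
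Each coefficient averages to zero over $i$, so $F=\frac1n\sum_iF_i$.

**Lemma 8.** *There is an absolute constant $C_0>1$ such that the following hold.*

1. *$\nabla F$ is $C_0$-Lipschitz and $F(0)-\inf F\le12J\Lambda$.*
2. *If $r_K>1/2$, then $\|\nabla F(x)\|>1/16$.*
3. *At each point the vectors $\nabla F_i$ take at most two values, and $\|\nabla F_i-\nabla F\|\le C_0n$.*
4. *On any ball of radius less than $\Lambda/16$, there are at most $\min\{N,k+1\}$ distinct functions $\nabla F_i$. If $J=1$, this holds on the whole space.*

*Proof.* Here $C$ denotes absolute constants.

(1) The term $H_t$ depends on at most three blocks, those in $\{t\}\cup\mathrm{par}(t)$. For $s,s'$ in this set, block $(s,s')$ of its Hessian has norm at most $C\lambda_t/(\lambda_s\lambda_{s'})\le C\lambda_t/\lambda_s$. By (10), the block norms in every block row of $\nabla^2F$ have bounded sum. As the Hessian is symmetric, its operator norm is bounded. Finally, $F(0)\le0$ and $F\ge-4\sum_t\lambda_t\ge-12J\Lambda$.

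(2) Let $t$ be the first link with $\psi(r_t)<1$. Then $r_t>1/8$, and $\psi(r_s)=1$ for all its parents. Put $y=\langle u_t,z_t\rangle$. Since $\psi'\le0$ and $\varphi\ge0$,
$$\nabla_{x_t}F=z_t-\varphi'(y)u_t+\beta(z_t-u_t)\quad\text{for some }\beta\ge0.$$
Therefore
$$\langle\nabla_{x_t}F,z_t-u_t\rangle\ge r_t^2+(1-\varphi'(y))(y-1).$$
The last term is nonnegative for $y\ge-1$. For $y<-1$ it is at least $-(1-y)\ge-(1-y)^2/2\ge-r_t^2/2$. Hence $\|\nabla F\|\ge r_t/2>1/16$.

(3) On the support of $P_t$,
$$r_s\le1/4\ \text{ for }s\in\mathrm{par}(t),\qquad r_s\ge3/8\ \text{ for }s\ge t.\tag{11}$$
For private $t<t'$, these conditions conflict at $s=t'-1$. So at most one $\nabla P_t$ is nonzero at any point, and $\nabla F_i$ depends only on whether $i\in I_{o_t}$.

It remains to bound $\nabla P_t$. For private $t$, both $H_t$ and its gradient are bounded. The function $1-\chi$ is nonnegative with bounded second derivative, so $\chi'^2\le C(1-\chi)$. With $c_s=\chi(r_s)$,
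$$\Big\|\nabla\prod_{s\ge t}c_s\Big\|^2\le C\sum_{s\ge t}(1-c_s)\prod_{s'\ge t,\ s'\ne s}c_{s'}\le C.$$
The last sum is the probability that exactly one of several independent events occurs. Thus $\|\nabla P_t\|\le C$, and the coefficients in $F_i$ have magnitude at most $n$.

(4) Suppose the private link $t'$ lies in a later stage than $t$. Applying (11) at the gate of $t'$ shows that the supports of $P_t$ and $P_{t'}$ are at distance at least $\Lambda/8$. The ball therefore meets supports from at most one stage. Components outside the at most $k$ owner groups of that stage have equal gradients on the ball. Components in the same group are identical. For $J=1$ no restriction to a ball is needed. ∎

### 5.2 Number of Queries

**Lemma 9.** *Let $Q\le NkJ/16$ and $M\ge8K(Q+1)$. A randomized algorithm making at most $Q$ queries outputs a point with $\|\nabla F\|\le1/16$ with probability at most $3/8$.*

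*Proof.* Fix the algorithm's random seed. We define a simulated oracle with a *frontier* $t$, initially the first private link. Call a point *ordinary* if $r_s>1/2$ for all $s\ge t$. Near an ordinary point, $H_s=0$ for $s>t$ and $\chi(r_s)=1$ for $s\ge t$. So, near that point,
$$F_i=\tilde F_{i,t}-\frac{n\,1\{i\in I_{o_t}\}}{|I_{o_t}|}H_t,\tag{12}$$
where $\tilde F_{i,t}$ is the expression left by these substitutions. It involves only the directions and owners of links before $t$.

The simulated oracle answers every query using the right side of (12). If $i\in I_{o_t}$, link $t$ is *found* and the frontier moves to the next private link. The simulation stops if all private links are found.

Condition on all owners. The event that the frontier equals $t$ at a given query, and the point queried on that event, are determined by $u_1,\dots,u_{t-1}$. The remaining directions are still uniform. Each $z_s$ lies within $1/2$ of at most one basis vector, so the point fails to be ordinary with probability at most $K/M$. The same holds for the output. With probability at least $7/8$, all these points are ordinary, and the real and simulated runs agree until the simulation ends.

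Now consider the simulation without conditioning on the owners. When a link becomes the frontier, its owner is uniform given the past. Until the link is found, the answers do not depend on that owner. It is therefore found within $N/8$ queries with probability at most $1/8$.

If all $kJ$ private links are found within $Q$ queries, at least half of them are found that quickly. By Markov's inequality this has probability at most $1/4$. With probability at least $5/8$, then, link $K$ is not found and the real output is ordinary. In that case $r_K>1/2$, and Lemma 8(2) applies. ∎

**Theorem 10.** *There are absolute constants $c,C>0$ such that the following holds. Let $2\le b\le n$, $\ell\in(0,\infty]$, $T\ge C$ and $\Gamma\ge Cn\epsilon$. In a sufficiently large dimension, every randomized algorithm making at most $c\mathcal Q$ queries fails to find an $\epsilon$-stationary point, with probability greater than $1/2$, on some instance satisfying Assumptions 1 and 2.*

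*The samplers of this instance are stratified with zero variance, and its component gradients take at most two values at each point.*

*Proof.* Set $\theta=16C_0\epsilon/L$ and $f_i(w)=16\epsilon\theta F_i(w/\theta)$. Then $\nabla f(w)=16\epsilon\nabla F(w/\theta)$. By Lemma 8, Assumption 1 holds provided that $C\ge16C_0$ and $J\Lambda\le c_0T$, where $c_0=1/(3072C_0)$.

Suppose that $\min\{N,k+1\}\le b$, and that either $J=1$ or $\Lambda\ge\ell$. A ball of radius $\ell\epsilon/L$ has radius $\ell/(16C_0)$ in the variable $x$. By Lemma 8(4), the components form at most $b$ classes with identical gradients on this ball. Draw one uniform index from each class and weight it by the class size. This stratified sampler has zero variance, so Assumption 2 holds.

Lemma 9 now gives a lower bound of $NkJ/16$ queries. Take $C\ge1/c_0$, and let $\Lambda_0\geq 1$ be the largest power of two not exceeding $c_0T$. We use three choices of parameters.

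1. Take $N=b$, $J=1$ and $k=\Lambda=\Lambda_0$. The bound is $\Omega(bT)$.
2. Take $N=n$, $J=1$, $\Lambda=\Lambda_0$ and $k=\min\{b-1,\Lambda_0\}$. The bound is $\Omega(n\min\{b,T\})$.
3. If $\max\{\ell,b\}\le\Lambda_0$, let $\Lambda$ be the smallest power of two that is at least $\max\{\ell,b\}$. Take $N=n$, $k=b-1$ and $J=\Lambda_0/\Lambda$. The bound is $\Omega(nbT/\max\{\ell,b\})$.

If $\max\{\ell,b\}>\Lambda_0$, then $bT/\max\{\ell,b\}=O(\min\{b,T\})$, so the third bound follows from the second. The largest of the three bounds is of order at least
$$bT+n\min\{b,T\}+n\min\{T,bT/\ell\}\ge\mathcal Q.$$
Averaging over the random construction gives a fixed instance on which the algorithm fails with probability at least $5/8$. ∎

**Remark.** The first choice has known strata, so $\Omega(bT)$ queries are needed even when the sampler is supplied. With $b=2$ and $\ell\le2$, the theorem gives $\Omega(nT)$. On those instances the two-stratum variance surrogate of Liu *et al.* [2020] has minimum zero at every point. This is consistent with their iteration bounds, and it shows that maintaining the strata can consume the whole gain.

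## 6 Conclusion

In the parameter range of Theorem 10, the worst-case query complexity with unknown samplers of size $b$ and lifetime $\ell$ is $\tilde\Theta(\min\{nT,\,b(T+n+nT/\ell)\})$. The three terms pay for using a sampler, learning it once, and learning it again as it changes. Reconstruction improves on full gradient descent when $b$ is well below each of $n$, $T$ and $\ell$. For negatively correlated samplers, the bound is attained in polynomial time.

Our method uses function values and stores an $n\times n$ matrix, and we have not evaluated it experimentally. Reducing its memory remains open. So does lowering the learning cost when the variance of a single uniform sample is much smaller than $n\epsilon^2$.

## References

[Arjevani *et al.*, 2023] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

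[Azoury and Warmuth, 2001] K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.

[Bardenet *et al.*, 2021] R. Bardenet, S. Ghosh, and M. Lin. Determinantal point processes based on orthogonal polynomials for sampling minibatches in SGD. In *NeurIPS*, 2021.

[Borsos *et al.*, 2018] Z. Borsos, A. Krause, and K. Y. Levy. Online variance reduction for stochastic optimization. In *COLT*, 2018.

[Borsos *et al.*, 2019] Z. Borsos, S. Curi, K. Y. Levy, and A. Krause. Online variance reduction with mixtures. In *ICML*, 2019.

[Carmon *et al.*, 2017] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. In *ICML*, 2017.

[Carmon *et al.*, 2020] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

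[Cohen and Peng, 2015] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[Dorn, 2026] Y. Dorn. The query complexity of unknown sparse gradient residuals. *arXiv:2611.16638*, 2026.

[Fang *et al.*, 2018] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

[Krishnamurthy and Singh, 2013] A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. In *NeurIPS*, 2013.

[Littlestone and Warmuth, 1994] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[Liu *et al.*, 2020] W. Liu, H. Qian, C. Zhang, Z. Shen, J. Xie, and N. Zheng. Accelerating stratified sampling SGD by reconstructing strata. In *IJCAI*, 2020.

[Mirzasoleiman *et al.*, 2020] B. Mirzasoleiman, J. Bilmes, and J. Leskovec. Coresets for data-efficient training of machine learning models. In *ICML*, 2020.

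[Nemirovski and Yudin, 1983] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Salehi *et al.*, 2017] F. Salehi, L. E. Celis, and P. Thiran. Stochastic optimization with bandit sampling. *arXiv:1708.02544*, 2017.

[Särndal *et al.*, 1992] C.-E. Särndal, B. Swensson, and J. Wretman. *Model Assisted Survey Sampling*. Springer, 1992.

[Tran *et al.*, 2026] H.-S. Tran, P. Gupta, R. Bardenet, and S. Ghosh. State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives. *arXiv:2605.13127*, 2026.

[Tropp, 2012] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[Tyurin *et al.*, 2022] A. Tyurin, L. Sun, K. Burlachenko, and P. Richtárik. Sharper rates and flexible framework for nonconvex SGD with client and data sampling. *arXiv:2206.02275*, 2022.

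[Zhang *et al.*, 2017] C. Zhang, H. Kjellström, and S. Mandt. Determinantal point processes for mini-batch diversification. *arXiv:1705.00607*, 2017.

[Zhao and Zhang, 2014] P. Zhao and T. Zhang. Accelerating minibatch stochastic gradient descent using stratified sampling. *arXiv:1405.3080*, 2014.

[Zhao and Zhang, 2015] P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. In *ICML*, 2015.

[Zhou, 2026] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. *arXiv:2611.05807*, 2026.
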